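# Excludability and Fading Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer and Solan proved that, in a finite repeated game with vector payoffs, a closed set containing no convex approachable set is excludable against bounded-recall strategies. We let player 1 use the entire past, provided the influence of events more than $k$ stages old is at most $v_k$ for large $k$, where $v_k\downarrow0$. We show that their theorem remains true in all finite games if and only if $\sum_k v_k<\infty$. We then characterize the closed excludable sets for every rate such that $kv_k$ is eventually nonincreasing. The answer depends on the rate only through the supremum of the integers $m$ for which $\sum_k(kv_k)^m/k$ diverges. The resulting conditions form a strict hierarchy, which starts with the condition of Lehrer and Solan and ends with excludability in Blackwell's sense.

## 1 Introduction

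Blackwell (1956) asked which sets the players of a repeated game with vector payoffs can force the average payoff to reach or to avoid. Player 1 *approaches* a set if he makes the average payoff converge to it, whatever player 2 does. Player 2 *excludes* a set if she eventually keeps the average payoff a fixed distance away from it, whatever player 1 does. Blackwell showed that for a closed convex set one of the two is possible, and that this may fail for other sets. General approachable sets were characterized by Spinat (2002), and were related to differential games by As Soulaimani, Quincampoix and Sorin (2009).

Exclusion is easier against a player who forgets. Lehrer and Solan (2006) proved that a closed set is excludable against bounded-recall strategies exactly when it contains no convex approachable set. Their proof uses the finiteness of the set of memories of such a strategy. They also studied finite automata, which we do not consider here.

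In this paper the past fades gradually. Histories that agree in their last $k$ stages may lead player 1 to different mixed actions, but for large $k$ the difference is at most $v_k$. This is the usual measure of memory for chains of infinite order (Doeblin and Fortet, 1937; Harris, 1955). Opponents with exponentially fading memory also appear in regret minimization (see, e.g., Arora, 2026).

Our first result determines how far the theorem of Lehrer and Solan extends. If a closed set contains no convex approachable set, a single strategy of player 2 excludes it against all strategies whose recall fades at a summable rate. For every nonincreasing rate that is not summable, the statement is false.

Our second result describes what happens beyond this threshold, for rates such that $kv_k$ is eventually nonincreasing. We attach to the rate an *order* $m\in\{0,1,\dots,\infty\}$. For example, the order of $v_k=1/(k\log^\alpha k)$ is $\lfloor1/\alpha\rfloor$ for $\alpha>0$. When $m$ is finite, a closed set is excludable if and only if its complement contains a *shelter of order $m$*, an object defined by the stage game alone. When $m=\infty$, as for $v_k=1/(k\log\log k)$, player 2 can exclude no more closed sets than she can against an unrestricted opponent. Our third result is that all these levels are distinct, already in one $2\times3$ game. We do not characterize excludability for irregular non-summable rates.

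The proofs develop several existing ideas. Decomposing short histories into irreducible classes is the method of Lehrer and Solan (2006). Comparing a chain of infinite order with a renewal process follows Harris (1955), Berbee (1987), and Comets, Fernández and Ferrari (2002). Since player 1 may give probability zero to some actions, we cannot make the positivity assumptions customary in that literature; see Gallesco, Gallo and Takahashi (2025) for uniqueness results with forbidden transitions. Describing the average payoff in logarithmic time follows As Soulaimani, Quincampoix and Sorin (2009).

## 2 The Model and the Main Results

### 2.1 Repeated games with vector payoffs

The players have finite action sets $I$ and $J$ and observe past actions. The pair $(i,j)$ yields the payoff $u_{i,j}\in\mathbb R^d$, and $u_{p,q}$ is the expected payoff under the mixed actions $p,q$. The average payoff in the first $n$ stages is $\bar x_n$. It lies in $X=\operatorname{conv}\{u_{i,j}\}$. Except in the examples of Section 3.4, we rescale payoffs so that $\operatorname{diam}X\le1$. The closed $\delta$-neighborhood of a set $Y$ is $B(Y,\delta)$. Throughout, $F$ is a nonempty closed set.

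A set $Y$ is *approachable* if player 1 has a strategy $\sigma$ such that, for every $\varepsilon>0$,
$$\sup_\tau \mathbf P_{\sigma,\tau}\Big(\sup_{n\ge N}d(\bar x_n,Y)\ge\varepsilon\Big)\to0\qquad(N\to\infty).$$
Put $H(q)=\{u_{p,q}:p\in\Delta(I)\}$. Blackwell (1956) proved that a closed convex set is approachable if and only if it meets $H(q)$ for every $q\in\Delta(J)$. We denote by $\mathcal C$ the family of closed convex approachable subsets of $X$. It is compact in the Hausdorff metric.

### 2.2 On fading-recall strategies

The *$k$-th variation* of a behavior strategy $\sigma$ of player 1 is
$$\operatorname{var}_k(\sigma)=\sup\|\sigma(h)-\sigma(h')\|_{TV}.$$
The supremum is over histories $h,h'$ of length at least $k$, possibly of different lengths, whose last $k$ pairs of actions coincide. A bounded-recall strategy has $\operatorname{var}_k(\sigma)=0$ for large $k$. We say that $\sigma$ has *summable variation* if $\sum_k\operatorname{var}_k(\sigma)<\infty$.

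A *rate* is a nonincreasing sequence $v=(v_k)$ that tends to $0$. We write
$$\mathcal S(v)=\{\sigma:\operatorname{var}_k(\sigma)\le v_k\text{ for all large }k\}.$$
The rate is *regular* if $kv_k$ is eventually nonincreasing. The *order* of a regular rate is the supremum of the integers $m\ge1$ for which
$$\sum_k\frac{(kv_k)^m}{k}=\infty,$$
and is $0$ if there is no such integer.

### 2.3 Excludability against fading-recall strategies

**Definition 1 (Blackwell, 1956).** The set $F$ is *excludable* if there are a strategy $\tau$ of player 2 and $\varepsilon>0$ such that
$$\sup_\sigma\mathbf P_{\sigma,\tau}\Big(\inf_{n\ge N}d(\bar x_n,F)<\varepsilon\Big)\to0\qquad(N\to\infty).$$

**Definition 2.** The set $F$ is *excludable against* a class $\Sigma$ of strategies of player 1 if there are $\tau$ and $\varepsilon>0$ such that, for every $\sigma\in\Sigma$,
$$\liminf_n d(\bar x_n,F)\ge\varepsilon\qquad\mathbf P_{\sigma,\tau}\text{-a.s.}$$

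For bounded-recall strategies, Definition 2 is equivalent to the definition of Lehrer and Solan (2006).

### 2.4 Shelters

Let $C\in\mathcal C$. A *$C$-path* is a solution $x(\cdot)$, starting in $X$, of
$$\dot x(t)=c(t)-x(t),\qquad t\ge0,$$
where the *control* $c:[0,\infty)\to C$ is piecewise constant with finitely many pieces. Its *destination* $x(\infty)$ is the last value of $c$. This is how the average payoff moves, in logarithmic time, when player 2 can select the current payoff from $C$.

We compare polynomials in a variable $a$ by their values for small $a>0$. This is a total order.

**Definition 3.** Let $K\subseteq X$ be compact. It is a *shelter of order $0$* if it meets every $C\in\mathcal C$.

It is a *shelter of order $m\ge1$* if one can assign to each $x\in X$ a polynomial $V_x\ge0$, using only finitely many polynomials, so that:

(i) the set $D=\{x:V_x(0)=0\}$ is nonempty;

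(ii) for every $x\in D$ and $C\in\mathcal C$ there is a $C$-path that starts at $x$, stays in $K$, and satisfies, for every $t\ge0$,
$$(1-a)V_{x(\infty)}(a)+aV_{x(t)}(a)\le V_x(a)+O(a^m)\qquad(a\downarrow0).\tag{1}$$

One may think of $V_x$ as the risk at $x$ when each path is interrupted with probability $a$. Taking $t=0$ in (1) gives
$$V_{x(\infty)}\le V_x+O(a^m).\tag{2}$$
A shelter of order $m+1$ is a shelter of order $m$. A compact set $K$ is a shelter of order $1$ exactly when it has a nonempty subset $D$ such that, from every point of $D$ and for every $C\in\mathcal C$, some $C$-path in $K$ has its destination in $D$. Necessity follows from (2). For sufficiency take $V=0$ on $D$ and $V=1$ elsewhere.

**Lemma 1.** *The set $F$ contains no convex approachable set if and only if it is disjoint from some shelter of order $0$.*

**Proof.** If $F$ contains a convex approachable set, then it contains a member of $\mathcal C$, and so meets every shelter of order $0$. Otherwise the continuous function $C\mapsto\max_{c\in C}d(c,F)$ has a positive minimum $\varepsilon$ on $\mathcal C$. Then $\{x\in X:d(x,F)\ge\varepsilon\}$ is a shelter of order $0$. ∎

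### 2.5 The main results

**Proposition 1.**

*(i) A closed set that contains no convex approachable set is excludable against the class of all strategies with summable variation.*

*(ii) There are a game and a closed set, containing no convex approachable set, that is not excludable against $\mathcal S(v)$ for any rate $v$ with $\sum_kv_k=\infty$.*

**Proposition 2.** *Let $v$ be a regular rate of order $m$, and let $F$ be closed.*

*(i) If $m<\infty$, then $F$ is excludable against $\mathcal S(v)$ if and only if it is disjoint from some shelter of order $m$.*

*(ii) If $m=\infty$, then $F$ is excludable against $\mathcal S(v)$ if and only if it is excludable.*

**Proposition 3.** *There are a $2\times3$ game with payoffs in $\mathbb R^3$ and closed sets $F_0,F_1,\dots$ such that, for every regular rate $v$, the set $F_m$ is excludable against $\mathcal S(v)$ if and only if the order of $v$ is at most $m$.*

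## 3 Excludability

### 3.1 The play of a fading-recall strategy

In this subsection we fix an integer $m\ge0$ and a rate $v$, not necessarily regular, with $\sum_k(kv_k)^{m+1}/k<\infty$. We also fix $\sigma\in\mathcal S(v)$ and a finite set $Q$ of completely mixed actions. Player 2 uses an arbitrary behavior strategy with values in $Q$.

Since $v$ is nonincreasing,
$$\sum_l(2^lv_{2^l})^{m+1}<\infty,\tag{3}$$
and $kv_k\to0$. Choose $k_0\ge1$ such that $\operatorname{var}_k(\sigma)\le v_k\le1/(4|I|k)$ for $k\ge k_0$. Put
$$w_s=|I|v_{k_0+s},\qquad G(n)=\prod_{0\le s<n}(1-w_s).$$
We have $(1-w_s)^{-2}\le(s+2)/(s+1)$, and therefore
$$\frac{G(k)}{G(n)}\le\sqrt{\frac{n+1}{k+1}}\qquad(0\le k\le n).\tag{4}$$

**Phases.** A *word* is a finite sequence of pairs of actions, and a *context* is a word of length $k_0$. The context at stage $n$ consists of the pairs played in stages $n-k_0+1,\dots,n$. For a word $h$, let $\underline\sigma(i\mid h)$ be the infimum of $\sigma(i\mid h')$ over the histories $h'$ that end with $h$. A word $\omega_1\cdots\omega_n$, with $n\ge k_0$ and $\omega_t=(i_t,j_t)$, is *admissible* if
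$$\underline\sigma(i_{t+1}\mid\omega_1\cdots\omega_t)>0\qquad(k_0\le t<n).$$

One context *leads to* another if some admissible word begins with the first and ends with the second. This relation is reflexive. It is transitive, because extending $h$ to the left cannot decrease $\underline\sigma(i\mid h)$. A *phase* is a nonempty set of contexts that lead to one another and to no other context. Every context leads to a member of some phase.

A given admissible word is completed with probability bounded away from zero after every history that ends with its first context. Hence the time needed to enter a phase has a geometric tail, uniformly in the past. The play may, however, leave a phase.

**Runs.** Let $S_1$ be the first stage whose context belongs to a phase. Given $S_r$, let $S'_r$ be the first stage $t>S_r$ such that the word played in stages $S_r-k_0+1,\dots,t$ is not admissible. Let $S_{r+1}$ be the first stage $t\ge S'_r$ whose context belongs to a phase. The interval $[S_r,S'_r)$ is the $r$-th *run*. All its contexts lie in one phase.

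If $h$ has length $k_0+s$ and $\underline\sigma(i\mid h)=0$, then $\sigma(i\mid h')\le v_{k_0+s}$ for every $h'$ ending with $h$. So a run that is alive at stage $S_r+s$ ends at the next stage with conditional probability at most $w_s$. We modify the definition by also ending runs according to auxiliary lotteries, unobserved by the players, so that this probability is exactly $w_s$. From now on the past includes these lotteries. The lengths $L_r=S'_r-S_r$, up to the first infinite one, are then i.i.d., with $\mathbf P(L_r>n)=G(n)$.

A stage is *bad* if it belongs to $[1,S_1]$ or to some $[S'_r,S_{r+1}]$. An interval without bad stages lies within one run.

**Lemma 2.** *Let $\alpha>0$. Almost surely, for all large $n$, the interval $[\alpha n,n]$ does not contain $m+1$ bad stages at mutual distances at least $\alpha n$.*

**Proof.** If $\lim G(n)>0$, some run is infinite and there are finitely many bad stages. Suppose then that all runs are finite, and put $\Sigma_r=L_1+\dots+L_r$. By (4), $\mathbf EL_1=\infty$, so $\Sigma_r/r\to\infty$. The gaps between runs have uniformly bounded conditional second moments, so the first $r$ gaps have total length $O(r)$ almost surely. Every stage in $[S'_r,S_{r+1}]$ is therefore $(1+o(1))\Sigma_r$. As $\alpha$ is arbitrary, it suffices to prove the claim for the points $\Sigma_r$ in place of the bad stages, and for $n$ a power of $2$.

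The sum of the lengths that precede the first length exceeding $n$ has expectation $\mathbf E[L_1;L_1\le n]/G(n)$. Denote this number by $n\beta(n)$. By Markov's inequality, $[\alpha n,n]$ contains some $\Sigma_r$ with probability at most $\beta(n)/\alpha$. Choose the separated points greedily and apply the strong Markov property at each. The event to be ruled out then has probability at most $(\beta(n)/\alpha)^{m+1}$.

Since $\mathbf P(L_1=k)=G(k-1)w_{k-1}$, (4) gives
$$\beta(n)\le\sqrt2\,|I|\,n^{-1/2}\sum_{k\le n}k^{1/2}v_k.$$
Thus $\beta(2^j)$ is at most a constant times $\sum_{l\le j}2^{(l-j)/2}\,2^lv_{2^l}$. By (3) and Young's convolution inequality, $\sum_j\beta(2^j)^{m+1}<\infty$. The Borel–Cantelli lemma completes the proof. ∎

**Lemma 3.** *For each phase $M$ and each $q\in Q$ there is $y_M(q)\in H(q)$, independent of player 2's strategy, with the following property. Consider the subintervals of $[1,n]$ of length at least $n^{1/3}$ during which player 2 plays $q$ and the context is in $M$. Almost surely, their average payoffs converge uniformly to $y_M(q)$ as $n\to\infty$.*

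**Proof.** Since $\operatorname{var}_k(\sigma)\to0$, the strategy $\sigma$ extends continuously to infinite pasts. Call a stationary law on $(I\times J)^{\mathbb Z}$ *compatible* if all its contexts lie in $M$ and the conditional law of each pair, given the past, is $\sigma(\text{past})\otimes q$. The expected stage payoff under a compatible law belongs to $H(q)$.

**Step 1: All compatible laws give the same expected payoff.** Fix $n$ and a context $c^*\in M$. Under a compatible law the contexts never leave $M$. Hence the conditional expected time to reach $c^*$ is at most some constant $b$.

Take two compatible laws, draw a past from each, and generate the two futures in rounds. In a round, each sequence is first continued separately until its context is $c^*$. The two are then continued together, under a maximal coupling at each step, until they produce different pairs. After $s$ agreements the probability of a disagreement is at most $w_s$. Each round thus produces $n$ agreements with conditional probability at least $G(n)$. We stop when this first happens.

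Each future is obtained from one common word, of length at least $n$, by inserting pairs whose expected number is at most $(b+1)/G(n)$. By (4), the expected sums of the first $n$ payoffs differ by at most $2(b+1)\sqrt{n+1}$. Divide by $n$ and let $n\to\infty$.

Let $y_M(q)$ be the common value, or any point of $H(q)$ if there is no compatible law.

**Step 2: Empirical limits are compatible.** For a word $h$ and a pair $\omega$, consider the martingale differences
$$\mathbf 1\{\text{the history before stage }t\text{ ends with }h\}\,\big(\mathbf 1\{\omega_t=\omega\}-\mathbf P(\omega_t=\omega\mid\text{past})\big).$$
By Azuma's inequality and the Borel–Cantelli lemma, almost surely their averages tend to $0$ uniformly over the subintervals of $[1,n]$ of length at least $n^{1/3}$. This holds for all $h$ and $\omega$ on one event of probability one.

On that event, take any sequence of intervals as in the lemma, with $n\to\infty$. Along a subsequence the frequencies of words converge to a stationary law $\mu$ with contexts in $M$. For every word $h$ of length $k$,
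$$\big|\mu(h\omega)-\mu(h)\,(\sigma(h)\otimes q)(\omega)\big|\le\operatorname{var}_k(\sigma)\,\mu(h).$$
Letting $k\to\infty$ and using martingale convergence, we see that $\mu$ is compatible. The average payoffs along the subsequence therefore converge to $y_M(q)$. ∎

### 3.2 From shelters to excluding strategies

The next lemma proves the "if" part of Proposition 2(i). Together with Lemma 1, it also proves Proposition 1(i).

**Lemma 4.** *Let $K$ be a shelter of order $m$, and let $\varepsilon>0$. Player 2 has a strategy that guarantees $\limsup_nd(\bar x_n,K)\le\varepsilon$ almost surely*

* *against every $\sigma$ with summable variation, if $m=0$;*
* *against every $\sigma\in\mathcal S(v)$ with $v$ regular of order $m$, if $m\ge1$.*

**Proof.** Fix $\delta\in(0,1/2)$. Section 3.1 applies to every $\sigma$ in the statement; when $m=0$, take $v_k=\operatorname{var}_k(\sigma)$.

**Step 1: Testing player 1.** Choose a finite set $Q$ of completely mixed actions such that every $H(q')$ is within Hausdorff distance $\delta$ of some $H(q)$ with $q\in Q$. For each $q\in Q$ choose a finite list of points that is $\delta/2$-dense in $H(q)$. A *report* $R$ consists of one point $R(q)$ from each list. The set
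$$C(R)=X\cap B(\operatorname{conv}\{R(q):q\in Q\},\delta)$$
belongs to $\mathcal C$.

At the outset player 2 draws $\theta$ uniformly from $[\delta/2,\delta]$. She rounds a vector to the first point of a given list at distance less than $\theta$ from it, or to the first point of the list if there is none. For a fixed $\sigma$ and almost every $\theta$, rounding to the list of $q$ is constant near each $y_M(q)$ and moves that point by at most $\delta$. We condition on such a $\theta$.

Put $n_e=\lceil(1-\delta)^{-e}\rceil$. *Epoch* $e$ consists of the stages in $(n_{e-1},n_e]$. In it, player 2 first plays each $q\in Q$ for $\lceil\sqrt{n_e}\rceil$ stages, and rounds the average payoffs to obtain a report $R_e$. She has a *target* $c_e$, specified below. She chooses weights $\lambda_q$ such that $\sum_q\lambda_qR_e(q)$ is the point of $\operatorname{conv}\{R_e(q)\}$ closest to $c_e$. She divides the rest of the epoch into intervals in these proportions, up to rounding, and plays $q$ in the interval of $q$. In the finitely many epochs that are too short for this, she plays a fixed element of $Q$.

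Call an epoch *good* if it has no bad stage, and *bad* otherwise. Almost surely the following statements hold from some epoch on.

**(A1)** Consecutive good epochs have the same report.

**(A2)** If $e$ is good and $c_e\in C(R_e)$, then the average payoff in epoch $e$ is within $3\delta$ of $c_e$.

**(A3)** For any fixed $W$, every $W$ consecutive epochs include at most $2m$ bad ones.

The first two follow from Lemma 3. The third follows from Lemma 2, because $2m+1$ epochs include $m+1$ that are pairwise nonadjacent.

If $m=0$, let $c_e$ be a point of $K\cap C(R_e)$ that depends only on $R_e$. Eventually all epochs are good and $c_e$ is constant, so $\limsup_nd(\bar x_n,K)\le3\delta$. From now on assume $m\ge1$.

**Step 2: Choosing the targets.** Let $V$ and $D$ be as in Definition 3. Choose a finite set $\hat D\subseteq D$ such that each $x\in D$ is within $\delta$ of some $\hat x\in\hat D$ with $V_{\hat x}=V_x$. Fix $x^*\in\hat D$.

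For each point of $\hat D$ and each report $R$, fix a $C(R)$-path from that point as in Definition 3. Sample it at the multiples of $-\log(1-\delta)$. By convexity, the samples satisfy
$$\xi_s=(1-\delta)\xi_{s-1}+\delta c^s,\qquad c^s\in C(R).$$
Choose $T\ge1$ such that, for each of these finitely many paths, $\xi_T$ is within $\delta$ of the destination $z$. The associated *plan* has the points $\xi_0,\dots,\xi_{T-1},z,z,\dots$ and the targets $c^1,\dots,c^T,z,z,\dots$. All its points lie in $K$.

Player 2 always follows a plan, initially an arbitrary one. If $e$ is the $s$-th epoch after its adoption, then $c_e$ is the $s$-th target of the plan, and her *nominal position* $z_e$ is the point of the plan with index $s$.

A *streak* is a maximal interval of epochs with the same report. Put $\ell=2m+2$. When epoch $e$ is the $\ell$-th of its streak, player 2 adopts at its end a new plan for the report $R_e$. If $z_e\in D$, the plan starts at $\hat z_e$. Otherwise it starts at $x^*$, and we call the adoption a *restart*.

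**Step 3: There are finitely many restarts.** Since finitely many polynomials are involved, there are $a_0\in(0,1/2)$ and $\Lambda,\rho>0$ such that the following hold on $[0,a_0]$. The polynomials $V_x$ are nonnegative and $\Lambda$-Lipschitz, and their order holds pointwise. Inequalities (1) and (2) hold with the error $\Lambda a^m$. Finally, $V_x\ge V_{x^*}+\rho$ for $x\notin D$.

Put $k_e=\lfloor\delta n_e/2\rfloor$. At the end of a good epoch $e$, with $e$ large, the current run has lasted at least $k_e$ stages. The conditional probability that one of the next $\ell+T$ epochs is bad is thus at most
$$n_{e+\ell+T}\,w_{k_e}\le a_e:=\Lambda'k_ev_{k_e},\tag{5}$$
for a suitable constant $\Lambda'$. Since $v$ is regular of order $m$, the sequence $a_e$ is eventually nonincreasing and $\sum_ea_e^{m+1}<\infty$.

Fix a large $e_0$, with $a_{e_0}\le a_0$. Let $\zeta$ be the first epoch by which the epochs from $e_0$ on include either two consecutive good epochs with different reports, or $2m+1$ consecutive bad epochs. By (A1) and (A3), $\mathbf P(\zeta=\infty)\to1$ as $e_0\to\infty$. Let $t_1<t_2<\cdots$ be the good epochs after $e_0+\ell$ that immediately follow a bad epoch. Set $t_i=\infty$ if there are fewer than $i$ of them, and $a_\infty=0$.

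Suppose a plan is adopted in an epoch $e<\zeta$ with $t_i<e\le t_{i+1}$. We claim that its streak contains $t_i$. Indeed, one of the $2m+1$ preceding epochs is good, and it belongs to the streak. If it is not later than $t_i$, the claim is clear. Otherwise all epochs from $t_i$ to it are good, and so have the same report.

Hence, before $\zeta$, there is at most one adoption in $(t_i,t_{i+1}]$. It is possible only if the streak has lasted fewer than $\ell$ epochs at the end of $t_i$. In that case we say that an adoption is *pending*. Its date and its plan are already determined at the end of $t_i$. Let $\chi_i=1$ if $t_i<\zeta$ and a restart is pending, and $\chi_i=0$ otherwise.

If $t_i<\zeta$, let $P_i$ be the largest polynomial $V_\xi$ over the current and future points $\xi$ of the plan in force after epoch $t_i$. Otherwise let $P_i=0$. We claim that on $\{t_i<\zeta\}$, with $a=a_{t_i}$,
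$$\mathbf E[P_{i+1}(a)\mid\text{past at the end of }t_i]\le P_i(a)-\frac\rho2\chi_i+\Lambda a^m.\tag{6}$$

If no adoption is pending, then $P_{i+1}\le P_i$. Otherwise, let $x$ be the starting point of the pending plan, $z$ its destination, and $P'$ the largest polynomial along it. The nominal position at the date of adoption is a point of the old plan, so $V_x\le P_i-\rho\chi_i$. We always have $P_{i+1}\le\max(P_i,P')$. If the next $\ell+T$ epochs are good, then $P_{i+1}\le V_z$. By (5), the left side of (6) is at most
$$(1-a)V_z(a)+a\max\{P_i(a),P'(a)\}.$$
By (1) and (2),
$$(1-a)V_z+aP'\le V_x+\Lambda a^m,\qquad(1-a)V_z+aP_i\le(1-a)V_x+aP_i+\Lambda a^m.$$
Since $a\le1/2$, this proves (6).

Replacing $P_{i+1}(a_{t_i})$ by $P_{i+1}(a_{t_{i+1}})$ costs at most $\Lambda(a_{t_i}-a_{t_{i+1}})$, and these costs telescope. Moreover, by (5),
$$\mathbf E\sum_{i\ge2}a_{t_i}^m\le\sum_{e\ge e_0}a_e^m\,\mathbf P(e\text{ is good and }e+1\text{ is bad})\le\sum_{e\ge e_0}a_e^{m+1}<\infty.$$
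Summing (6) therefore gives $\mathbf E\sum_i\chi_i<\infty$. On $\{\zeta=\infty\}$ there are thus finitely many restarts. (If $t_1=\infty$ on this event, the last streak is infinite.) Now let $e_0\to\infty$.

**Step 4: The average payoff follows the nominal position.** Call an epoch *exceptional* if it is bad, is among the first $\ell$ epochs of its streak, or is the first or the $T$-th epoch of a plan. In any other epoch, $c_e\in C(R_e)$ and $z_e=(1-\delta)z_{e-1}+\delta c_e$. Put $E_e=\|\bar x_{n_e}-z_e\|$. After the last restart, (A2) gives
$$E_e\le(1-\delta)E_{e-1}+3\delta^2+3\delta\,\mathbf 1\{e\text{ is exceptional}\}+o(1).$$

Fix $W$. By (A1) and (A3), every sufficiently late interval of $W+\ell+T$ epochs contains at most $2m$ bad epochs and at most $4m$ beginnings of streaks. Every sufficiently late interval of $W$ epochs therefore contains at most $N_m=2m+4m(\ell+2)$ exceptional ones. Hence
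$$\limsup_eE_e\le(1-\delta)^W+3\delta+3N_m\delta.$$
Let $W\to\infty$. Within an epoch the average payoff moves by at most $\delta+o(1)$, so
$$\limsup_nd(\bar x_n,K)\le(4+3N_m)\delta.$$
As $N_m$ depends only on $m$, the lemma follows by taking $\delta$ small. ∎

### 3.3 From excluding strategies to shelters

Here we complete the proof of Proposition 2. An excludable set is excludable against every class, so only the two "only if" assertions remain.

We need a fact from asymptotic linear programming (cf. Jeroslow, 1973).

**Lemma 5.** *For small $a>0$, let $P(a)$ be a nonempty subset of a fixed cube. Suppose it is the union of the solution sets of finitely many finite systems of weak linear inequalities, whose coefficients are polynomials in $a$. Then every linear functional has a maximizer on $P(a)$ that, for small $a>0$, is a rational function of $a$ analytic at $0$.*

**Proof.** The maximum is attained at a vertex of one of the polytopes. By Cramer's rule, all vertices come from a finite list of rational functions. A rational function has constant sign for small $a>0$, so one member of the list is feasible and optimal for all small $a$. Being bounded, it has no pole at $0$. ∎

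**Proof of Proposition 2, necessity.** Let $v$ be regular of order $m$. Suppose $\tau$ guarantees $\liminf_nd(\bar x_n,F)\ge2\varepsilon$ almost surely against every $\sigma\in\mathcal S(v)$. Put
$$K_0=\{x\in X:d(x,F)\ge\varepsilon\}.$$

If $|I|=1$, then $\mathcal C=\{X\}$. Any point of $K_0$ is then a shelter of every order, and a stationary strategy of player 2 excludes $F$. So assume that player 1 has two distinct actions, called $0$ and $1$.

Fix $0<\delta<\min\{\varepsilon,1/6\}$, and a finite family $\mathcal C_0\subseteq\mathcal C$ that is $\delta$-dense in the Hausdorff metric. Its members are called *modes*.

**Step 1: Storing a mode in the recent past.** As in Lehrer and Solan (2009), player 1 restarts an approaching strategy in blocks of fixed length. Choose an integer $\nu>2|\mathcal C_0|$. His actions in a block consist of:

* a *marker* of $\nu$ ones, followed by a zero;
* a *request field* of $|\mathcal C_0|$ stages, containing either only zeros or a single one, whose position names a mode;
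* a *mode field* of $|\mathcal C_0|$ stages, naming a mode in the same way, followed by a zero;
* a *body* of $\nu^2$ stages, in which every $\nu$-th action is zero.

The mode field names the requested mode if there is one, and otherwise repeats the previous mode. The initial mode is arbitrary. In the free stages of the body, player 1 follows from its beginning a strategy that approaches the current mode, ignoring all other stages. Take $\nu$ so large that, conditional on the history at the end of the mode field, the expected average payoff of the block is within $\delta$ of the mode.

Let $b$ be the length of a block. A string of $\nu$ ones occurs only as a marker. Thus, apart from the decision to make a request, player 1's mixed action is a function $\sigma^0$ of the last $2b$ pairs of actions. Extend $\sigma^0$ arbitrarily to all words of length $2b$.

This already settles the case $m=0$, which is due to Lehrer and Solan. If $F$ contained some $C\in\mathcal C$, we could include $C$ in $\mathcal C_0$, start with this mode, and make no requests. The resulting strategy belongs to $\mathcal S(v)$ and gives $\limsup_nd(\bar x_n,F)\le\delta$, a contradiction. Lemma 1 now applies. Assume henceforth that $m\ge1$.

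**Step 2: A finite auxiliary game.** Let $\Gamma\subseteq X$ be finite and $\delta^2$-dense, and put $\Gamma_0=\Gamma\cap K_0$. For $x,x'\in\Gamma$ and $C\in\mathcal C_0$, write $x\to_Cx'$ if
$$x'\in(1-\delta)x+\delta B(C,5\delta).$$
Every $x$ has such a successor. For $U:\Gamma\times\mathcal C_0\to[0,1]$ and $a\in(0,1)$, put
$$\bar U(x)=\max_CU(x,C),\qquad\Phi_aU(x,C)=\min_{x\to_Cx'}\big[(1-a)U(x',C)+a\bar U(x')\big].$$
This describes a game in which player 2 chooses the successor, and player 1 is allowed to change the mode with probability $a$.

Let $g(a)$ be the largest $g\in[0,1]$ for which some $U$ satisfies
$$U+g\le\Phi_aU\quad\text{on }\Gamma_0\times\mathcal C_0.\tag{7}$$
The pair $U=0$, $g=0$ is feasible. Once we specify which modes attain the maxima, the constraints are linear. By Lemma 5, $g(a)$ and an optimal $U_a$ may be taken rational for small $a$ and analytic at $0$. In particular, $U_a$ is $\Lambda$-Lipschitz in $a$ on some interval $[0,a_0]$, with $a_0<1/2$.

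**Step 3: $g(a)=O(a^{m+1})$ if $m<\infty$, and $g(a)=0$ for small $a$ if $m=\infty$.** Suppose not. By analyticity there are $c>0$ and an integer $1\le r\le m$ such that $g(a)\ge ca^r$ on $[0,a_0]$, after decreasing $a_0$. We construct a strategy in $\mathcal S(v)$ that defeats $\tau$.

Let epoch $e$ now end at stage $n_e=b\lceil(1-\delta)^{-e}\rceil$, and let $x_e\in\Gamma$ be a point closest to $\bar x_{n_e}$. The *window* of epoch $e$ consists of its first $N_e$ blocks, where $N_e$ is $\delta$ times its number of blocks, rounded up. Put $a_e=c_1n_ev_{n_e}$, and define $\pi_e$ by
$$1-(1-\pi_e)^{N_e}=a_e.$$
The sequence $n_ev_{n_e}$ is bounded, and $N_e/n_e$ has a positive limit. So for a small $c_1>0$ and all large $e$,
$$a_e\le a_0,\qquad\pi_e\le2a_e/N_e\le v_{n_e}.$$
By regularity, $a_e$ is eventually nonincreasing and $\sum_ea_e^r=\infty$.

For large $e$, in each block of the window of epoch $e$, player 1 requests with probability $\pi_e$ a fixed mode that maximizes $U_{a_e}(x_{e-1},\cdot)$. He makes no other requests. On histories $h$ of length $|h|\ge2b$ this defines
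$$\sigma(h)=(1-\pi(h))\sigma^0(h)+\pi(h)[1],\qquad0\le\pi(h)\le v_{|h|},$$
where $[1]$ is the pure action $1$, and $\pi(h)=0$ if $h$ does not have the block format. Hence $\operatorname{var}_k(\sigma)\le v_k$ for $k\ge2b$.

Let $C_e$ be the mode at the end of the window of epoch $e$. By the strong law for martingale differences, the average payoff in that epoch is within $2\delta+o(1)$ of $C_e$. Rounding to $\Gamma$ at the two ends of the epoch costs at most $2\delta^2$. Using also the guarantee of $\tau$, we obtain almost surely, for all large $e$,
$$x_{e-1}\in\Gamma_0\quad\text{and}\quad x_{e-1}\to_{C_e}x_e.\tag{8}$$
Let $\zeta$ be the first $e\ge e_0$ at which (8) fails, where $e_0$ is so large that $\mathbf P(\zeta=\infty)>0$.

Put $Z_e=U_{a_e}(x_{e-1},C_e)\in[0,1]$. On $\{\zeta>e\}$, with $a=a_{e+1}$, inequality (7) gives
$$\begin{aligned}
\mathbf E[Z_{e+1}\mid\text{history up to }n_e]&=(1-a)U_a(x_e,C_e)+a\bar U_a(x_e)\\
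&\ge Z_e+g(a_{e+1})-\Lambda(a_e-a_{e+1}).
\end{aligned}$$
Stopping at $\zeta$ and summing, we get
$$\mathbf P(\zeta=\infty)\sum_{e>e_0}g(a_e)\le1+\Lambda a_0.$$
This contradicts $\sum_ea_e^r=\infty$.

**Step 4: A potential for player 2.** Let $g(a)<\gamma\le1$. By Brouwer's theorem there is $U$, with values in $[0,1]$, such that
$$U(x,C)=\begin{cases}\max\{0,\Phi_aU(x,C)-\gamma\},&x\in\Gamma_0,\\1,&x\notin\Gamma_0.\end{cases}\tag{9}$$
This $U$ vanishes somewhere, since otherwise (7) would hold with $g=\gamma$. Moreover, each $(x,C)\in\Gamma_0\times\mathcal C_0$ has a successor $x\to_Cx'$ with
$$(1-a)U(x',C)+a\bar U(x')\le U(x,C)+\gamma.\tag{10}$$

**Step 5: The case $m<\infty$.** By Step 3 we may take $\gamma$ to be a constant multiple of $a^{m+1}$. By Lemma 5 we may choose the solution $U$ of (9) to be analytic in $a$ at $0$. The successors in (10) can then be chosen independently of $a$ for small $a$, and some coordinate of $U$ vanishes identically.

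Suppose $U(x,C)$ vanishes at $a=0$. Then $x\in\Gamma_0$, and by (10) its successor has the same property. Following successors gives an eventually periodic walk $x=x_0\to_Cx_1\to_C\cdots$ in $\Gamma_0$. Let $z$ be a point of its cycle. Writing $U^s=U(x_s,C)$, we may rewrite (10) as
$$U^{s+1}+a\big(\bar U(x_{s+1})-U^{s+1}\big)\le U^s+\gamma.$$
The term in parentheses is nonnegative. Summing over the cycle gives $\bar U(z)\le U(z,C)+O(a^m)$. In particular, $\bar U(z)$ vanishes at $a=0$. Summing along the walk gives, for each $s$,
$$U(z,C)\le U^s+O(\gamma),\qquad U^s\le U^0+O(\gamma).$$
Consequently,
$$(1-a)\bar U(z)+a\bar U(x_s)\le(1-a)U^s+a\bar U(x_s)+O(a^m)\le\bar U(x)+O(a^m).\tag{11}$$
The last inequality follows from (10) when $s\ge1$, and is immediate when $s=0$.

We now pass from $\Gamma$ to $X$. Let $W_x$ be the Taylor polynomial of $\bar U(x)$ at $0$, up to degree $m-1$. It is nonnegative for small $a>0$. Put $\rho_r=(6+m-r)\delta$ for $0\le r\le m$, and define for $y\in X$
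$$V_y=\min\Big(\{1\}\cup\{W_x+a^r:x\in\Gamma,\ 0\le r\le m,\ \|y-x\|\le\rho_r\}\Big).$$
Only finitely many polynomials occur. The set $D=\{y:V_y(0)=0\}$ is nonempty, since it contains the point $z$ found above.

Let $y\in D$ and $C\in\mathcal C$. Write $V_y=W_x+a^r$ with $\|y-x\|\le\rho_r$. Then $r\ge1$ and $W_x(0)=0$. Choose a mode within $\delta$ of $C$, and take the corresponding walk from $x$, up to a point $x_S=z$ of its cycle. Its steps have the form $x_s=(1-\delta)x_{s-1}+\delta y_s$, with $y_s$ within $6\delta$ of some $c_s\in C$. Along the infinite walk, the distance to the convex set $B(C,6\delta)$ contracts by the factor $1-\delta$ at every step. Since $z$ recurs, it is within $6\delta$ of some $\tilde z\in C$.

Consider the $C$-path $y(\cdot)$ from $y$ that uses each of $c_1,\dots,c_S$ for time $-\log(1-\delta)$, and then uses $\tilde z$ forever. After $s$ steps it is within $\rho_r$ of $x_s$. During a step it moves by at most $\delta$, and after step $S$ it stays within $\rho_r$ of $z$. Thus each $y(t)$ is within $\rho_{r-1}$ of some $x_s$, and
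$$V_{y(t)}\le W_{x_s}+a^{r-1},\qquad V_{\tilde z}\le W_z+a^m.$$
By (11),
$$(1-a)V_{\tilde z}+aV_{y(t)}\le W_x+a^r+O(a^m)=V_y+O(a^m).$$
Hence $X\cap B(K_0,(6+m)\delta)$ is a shelter of order $m$. It is disjoint from $F$ if $(6+m)\delta<\varepsilon$.

**Step 6: The case $m=\infty$.** Fix $a>0$ with $g(a)=0$. Let $\gamma\downarrow0$, and let $U$ be a limit point of solutions of (9). Then $U$ vanishes somewhere, equals $1$ outside $\Gamma_0\times\mathcal C_0$, and satisfies (10) with $\gamma=0$. It follows that $D=\{x:\bar U(x)=0\}$ is a nonempty subset of $\Gamma_0$, and that every $x\in D$ has a successor in $D$ for every mode.

We finish with Blackwell's projection argument. After stage $n$, let $x\in D$ be closest to $\bar x_n$, and put $\lambda=\bar x_n-x$ and $d_n=\|\lambda\|$. Player 2 plays a mixed action $q$ attaining
$$\mathrm{val}=\min_q\max_p\langle\lambda,u_{p,q}\rangle.$$
The set $C=\{c\in X:\langle\lambda,c\rangle\ge\mathrm{val}\}$ belongs to $\mathcal C$. There are therefore $c\in C$ and $y$ with $\|y-c\|\le6\delta$ and $x+\delta(y-x)\in D$. Since $x$ is closest to $\bar x_n$ and $\|y-x\|\le2$, we have $\langle\lambda,y-x\rangle\le2\delta$. Hence, for every $p$,
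$$\langle\lambda,u_{p,q}-x\rangle\le\langle\lambda,c-x\rangle\le8\delta.$$
Now
$$(n+1)^2d_{n+1}^2\le n^2d_n^2+2n\langle\lambda,u_{i_{n+1},j_{n+1}}-x\rangle+1.$$
Summing gives $d_n^2\le8\delta+1/n+M_n/n^2$, where $M$ is a martingale whose $n$-th increment is bounded by $4n$. By Azuma's inequality, $\mathbf P(M_n>\delta n^2)\le e^{-\delta^2n/32}$ against every strategy of player 1. So the probability that $d_n^2\le10\delta$ for all $n\ge N$ tends to $1$, uniformly in that strategy. Since $D\subseteq K_0$, the set $F$ is excludable once $10\delta<\varepsilon^2/4$. ∎

### 3.4 Sharpness and strictness

Consider the game with $I=\{-1,1\}$, $J=\{0,1,2\}$ and
$$u_{i,j}=\big(i,\ \mathbf 1\{j=1\},\ \mathbf 1\{j=2\}\big).$$
We write points of $X$ as $(s,z_1,z_2)$. Here $H(q)=[-1,1]\times\{(q_1,q_2)\}$. Every $C\in\mathcal C$ thus contains points $c^0,c^1,c^2$ whose last two coordinates are $(0,0)$, $(1,0)$ and $(0,1)$, respectively. The faces $C_\pm=X\cap\{s=\pm1\}$ belong to $\mathcal C$.

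**Proof of Proposition 1(ii).** Let $F=X\cap\{s=z_1^2/2\}$. The coordinate $z_1$ is constant on every convex subset of $F$, so no such subset is approachable.

Let $\sum_kv_k=\infty$, and let $\bar s_n$ be the first coordinate of $\bar x_n$. Player 1 repeats his last action $i_n$, except that he switches with probability $\min\{v_n,1\}$ when $i_n\bar s_n\ge3/4$. This strategy belongs to $\mathcal S(v)$.

If he switched only finitely often, then $i_n\bar s_n$ would tend to $1$. Since $\sum_nv_n=\infty$, this has probability zero, whatever player 2 does. Hence each of $\bar s_n\ge3/4$ and $\bar s_n\le-3/4$ holds infinitely often. The function $s-z_1^2/2$ therefore changes sign infinitely often along $(\bar x_n)$. As $\bar x_{n+1}-\bar x_n\to0$, we get $\liminf_nd(\bar x_n,F)=0$. ∎

**Proof of Proposition 3.** Fix $m\ge0$. Choose $\kappa\ge4$ with $(\kappa/4)^{m+1}>2(\kappa+2)^m$. Then choose $\eta>0$ so small that $\beta=\eta(\kappa/4)^{m+1}$ satisfies $(m+1)\beta\le1/16$. Let $F_m$ be the intersection of $X$ with
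$$\{s\ge\tfrac12,\ z_1\le\kappa z_2+\eta\}\ \cup\ \{s\le-\tfrac12,\ z_2\le\kappa z_1+\eta\}\ \cup\ \{\max(z_1,z_2)\ge\beta\}.$$
We show that $F_m$ is disjoint from some shelter of order $m$, but meets every shelter of order $m+1$. By Proposition 2(i), this settles all finite orders. It also shows that $F_m$ is not excludable, which settles the order $\infty$ by Proposition 2(ii).

**Step 1: A shelter of order $m$.** For $0\le r\le m$ put
$$\alpha_r=\tfrac14+2(m-r)\beta,\qquad\beta_r=2\eta(\kappa+2)^{m-r}.$$
Let $D_r$ consist of the points of $X$ that satisfy $\max(z_1,z_2)\le\beta_r$ and
$$s>\alpha_r\Rightarrow z_1\ge\kappa z_2+2\eta,\qquad s<-\alpha_r\Rightarrow z_2\ge\kappa z_1+2\eta.$$
These sets are compact, and $D_m\subseteq\dots\subseteq D_0$. Since $\alpha_0<1/2$ and $\beta_0<\beta$, the set $D_0$ is disjoint from $F_m$.

Let $C\in\mathcal C$. By symmetry, assume that the first coordinate of $c^0$ is nonnegative. The points $y^j=(1-2\eta)c^0+2\eta c^j$, for $j=1,2$, belong to $C$ and have first coordinate greater than $-1/4$. Moreover, $y^1\in D_m$. This suffices when $m=0$.

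For $r\ge1$ and $x\in D_r$, define a $C$-path from $x$ as follows.

1. If $s<-\alpha_r$, use the control $y^2$ until $s=-\alpha_r$. The path remains in $D_r$.
2. If now $|s|\le\alpha_r$, move the fraction $\lambda=\kappa\beta_r+2\eta$ of the way to $c^1$. We have $\beta_r+\lambda\le\beta_{r-1}<\beta$. Throughout this move, therefore, $|s|\le\alpha_{r-1}$ and $\max(z_1,z_2)\le\beta_{r-1}$. At its end, $z_1\ge\lambda\ge\kappa z_2+2\eta$.
3. In all cases we now have $s\ge-\alpha_{r-1}$, $z_1\ge\kappa z_2+2\eta$ and $\max(z_1,z_2)\le\beta_{r-1}$. These convex conditions also hold at $y^1$. Use the control $y^1$ forever.

The path stays in $D_{r-1}$, and its destination is in $D_m$. Let $V_x=a^r$, where $r$ is the largest index with $x\in D_r$, and let $V_x=1$ outside $D_0$. Then (1) holds, so $D_0$ is a shelter of order $m$.

**Step 2: No shelter of order $m+1$.** Suppose $K$ is such a shelter and is disjoint from $F_m$. Let $V_*$ be the smallest of its polynomials, so that $V_*(0)=0$. Say that $x$ has *level* $r$ if $V_x\le V_*+O(a^r)$. If $x$ has level $r$ with $1\le r\le m+1$, then $x\in D$. By (1), all points on the paths that Definition 3 provides from $x$ have level $r-1$.

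Follow such a $C_+$-path from a point whose polynomial is $V_*$. By (2), its destination has level $m+1$. The destination lies in $K$ and has $s=1$, so it has $z_1>\eta$.

From there follow such a $C_-$-path until $s=-1/2$, then such a $C_+$-path until $s=1/2$, and so on. The levels allow $m+1$ crossings, all inside $K$. Each crossing takes time at most $\log4$, so each of $z_1,z_2$ keeps at least a quarter of its value. Since $K$ avoids $F_m$, we have $z_2>\kappa z_1$ at $s=-1/2$ and $z_1>\kappa z_2$ at $s=1/2$. After $m+1$ crossings, therefore,
$$\max(z_1,z_2)>\eta(\kappa/4)^{m+1}=\beta.$$
This point lies in $F_m$, a contradiction. ∎
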